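\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Provable Learning of Continuous-Action Graphical Games with Nonparametric Utilities from Nash Equilibria Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the directed graph of a continuous-action game with nonparametric pairwise utilities can be learned without observing any payoff. The equilibria vary only through a fixed number $q\ge3$ of common shocks, and the utilities are a small random perturbation of arbitrary ones with bounded interactions. In a large game with no dominant player, our method recovers the exact graph on $n$ players from $\mathrm{polylog}(n)$ Nash equilibria in nearly quadratic time. It does not observe the shocks and needs no eigenvalue or incoherence condition. If the shocks are recorded, a linear programming method also tolerates noisy actions, avoids false edges in every game, and recovers the slopes of the best responses. No method has these latter guarantees when $q\le2$, and a power of $\log n$ is necessary for them.
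\end{abstract}

\section{Introduction}
A Nash equilibrium describes what self-interested players do once each has adjusted to the others. In a large population a player usually reacts to only a few others, and a \emph{graphical game} \cite{KLS} records these dependencies in a directed graph. An outside observer sees what the players do, but rarely sees the graph or the payoffs.

\paragraph{Inference in Graphical Games.}
Computing equilibria \cite{KLS,DGP} and finding influential players \cite{IO} both take the game as input. Before such methods can be applied, the graph has to be obtained from data.

\paragraph{Learning Graphical Games.}
Suppose that $n$ producers choose quantities every season. Each responds to a few competitors and to a few market-wide conditions, such as the weather and the prices of fuel and labor. We record only the quantities. Can we tell who responds to whom?

All variation here has a common source, so the quantities lie on a low-dimensional surface. With three shocks, any three producers locally predict all the others perfectly. If best responses are linear, the same data are also explained by a game with no interaction at all. This is an extreme form of Manski's reflection problem \cite{Manski}.

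\paragraph{Related Work.}
Learning from joint actions has been analyzed for discrete actions \cite{HO,GH17,GH18} and for continuous actions with linear best responses \cite{BH19,Leng,Xin}. De Paula, Rasul and Souza \cite{dPRS} identify a linear network using player-specific covariates. For unknown utilities, Rossi et al.\ \cite{Rossi} train a neural network to predict the graph, without a recovery guarantee. Bertsimas et al.\ \cite{BGP} fit nonparametric equilibrium conditions by convex programming and bound the prediction error.

Our starting point is the work of Barik and Honorio \cite{BH20} on pairwise nonparametric utilities in a Fourier basis. They recover the graph from $O(d^3\log n)$ joint actions \emph{and payoffs}, where $d$ is the in-degree, provided the Gram matrix of the basis is positive definite on the neighbors and incoherent. Equilibrium data are at odds with these conditions. If a utility is a finite Fourier series that depends on the player's own action, then the marginal utility lies in the span of the basis and vanishes at every interior equilibrium. The Gram matrix of such equilibria is therefore singular. We use this relation among the actions as our source of information.

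Nonlinearity is known to help identification in social interaction models \cite{BD}, in networks with known topology \cite{VH,VaH}, and in bivariate feedback models with independent noise \cite{Mooij}. We know of no earlier guarantee for recovering the graph of a nonparametric continuous-action game from its equilibria alone.

Several ideas are borrowed. The perturbation model is smoothed analysis \cite{ST}. Lemma~\ref{lem:expand} is an elementary local form of Bony's paralinearization \cite{Bony}. The rigidity of sums of smooth functions of fewer variables goes back to Vitushkin and Henkin \cite{ViH}. Theorem~\ref{thm:smooth} uses the argument behind the rank bound for webs \cite{PP}, and a disjoint-path condition familiar from linear networks \cite{HGB}.

\paragraph{Contribution.}
We show that every edge leaves a two-dimensional high-frequency pattern on the surface of equilibria. A local Fourier statistic isolates this pattern and reveals the direction of the edge. We obtain the following guarantees.
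\begin{enumerate}
\item {\bf Correctness -} The exact directed graph, including cycles and mutual edges, is recovered from equilibria alone (Theorem~\ref{thm:main}). With recorded shocks, noisy actions suffice, and best-response slopes are recovered too (Theorem~\ref{thm:lp}).
\item {\bf Computational efficiency -} The running time is polynomial in both $n$ and $d$.
\item {\bf Sample complexity -} The number of samples is polynomial in $d$ and $\log n$.
\item {\bf Limits -} Theorem~\ref{thm:lp} is false with two shocks, and false with $O(\log n)$ samples (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}
This section describes the game, the data and the estimator.

\subsection{Notation}
The players are $[n]=\{1,\dots,n\}$. Player $i$ has an action $x_i\in\real$ and a set $S_i\subseteq[n]\setminus\{i\}$ of at most $d$ in-neighbors, where $d\ge1$. The shocks are $\theta=(\theta_j)_{j\in\Theta}\in\Omega=[0,1]^q$, with $\Theta=\{n+1,\dots,n+q\}$. We treat each shock as a node with an edge to every player, and write $x_j=\theta_j$ for $j\in\Theta$. The vector $x$ always means $(x_1,\dots,x_n)$. Unless stated otherwise, $q\ge3$.

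Fix an integer $s\ge4$ and put
\[
\alpha=s-1,\qquad \eta=\frac1{32s^2},\qquad \beta=\alpha-\eta .
\]
The H\"older norm $\|\varphi\|_\beta$ is the sum of the sup norms of the derivatives of order at most $s-2$ and the $(1-\eta)$-H\"older seminorms of those of order $s-2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\infty,\infty}$ for the largest absolute row sum, and $\e_i$ for a coordinate vector. Positive constants $c,C$ depend only on $s,q$ and may change between occurrences.

\subsection{Model}
Player $i$ maximizes
\[
u_i=-\tfrac12x_i^2+\sum_{j\in S_i\cup\Theta}u_{ij}(x_i,x_j).
\]
The marginal utilities $f_{ij}=\partial_1u_{ij}$ are unknown functions on $\real^2$, $2\pi$-periodic in each argument. We put $f_{ij}=0$ if there is no edge $j\to i$. The first-order conditions are
\begin{equation}\label{eq:foc}
x_i=\Phi_i(x,\theta):=\sum_jf_{ij}(x_i,x_j),\qquad i\in[n].
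\end{equation}
For $B\ge2$, let $\mathcal C_i(B)$ be the class of tuples $(g_j)_{j\ne i}$ of periodic functions such that
\begin{equation}\label{eq:class}
\sum_j\|g_j\|_\beta\le B,\qquad \sum_j\|\partial_1g_j\|_\infty+\sum_{j\in[n]}\|\partial_2g_j\|_\infty\le1-\frac1B .
\end{equation}
If $(f_{ij})_j\in\mathcal C_i(B)$ for all $i$, then $u_i$ is strongly concave in $x_i$ and $\Phi(\cdot,\theta)$ is an $\ell_\infty$ contraction. Thus \eqref{eq:foc} has one solution $x(\theta)$, which is the unique pure-strategy Nash equilibrium.

\subsection{Sampling Mechanism}
Shocks $\theta^1,\dots,\theta^N$ are drawn independently from an unknown density on $\Omega$ with values in $[1/B,B]$. We consider two kinds of data.
\begin{itemize}
\item \emph{Hidden shocks.} We observe only $x(\theta^1),\dots,x(\theta^N)$.
\item \emph{Recorded shocks.} We observe each $\theta^u$, together with $x(\theta^u)$ plus noise. Given the game and the shocks, the noise vectors are independent, with centered sub-Gaussian coordinates of variance proxy at most $B$.
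\end{itemize}

\paragraph{Estimation.}
For a small scale $t>0$ put $R=t^{-1/(2s)}$, $h=Rt$ and $m=s^2$. Let $\Delta$ be the $m$-th forward difference with step $t\e_1$. Fix a smooth product probability density $\chi$ supported in $[-1,1]^q$. For $\varphi:\real^q\to\real$ and $p\in\mathbb Z^2$ define
\[
c_p(\varphi)=\int(\Delta\varphi)(hy)\,\chi(y)\,e^{-\mathrm i(p_1y_1+p_2y_2)}\,dy,\qquad
\|\varphi\|_*=\frac1R\sum_{\|p\|_\infty\le R}|c_p(\varphi)| .
\]
A function on $\real^2$ is regarded as a function of $(y_1,y_2)$. The seminorm $\|\cdot\|_*$ vanishes on polynomials of degree less than $m$. By the Cauchy--Schwarz and Bessel inequalities,
\begin{equation}\label{eq:bessel}
\|\varphi\|_*\le C\Big(\sum_p|c_p(\varphi)|^2\Big)^{1/2}\le C\|(\Delta\varphi)(h\,\cdot)\|_{L^2([-1,1]^q)}\le C\sup_{|y|\le Ch}|\varphi(y)| .
\end{equation}

With hidden shocks, we declare $l\in S_k$ if a majority of the following trials vote for it. The radius $\rho$ is a parameter.
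\begin{enumerate}
\item Take the next sample as the center $x^0$. Draw a uniformly random list $U$ of $q$ distinct players other than $k,l$. Let $U'$ be its first $q-2$ entries, and put $\pi(x)=(x_k,x_l,x_{U'})$.
\item For $y\in\real^q$, let $\widehat X(y)$ minimize $|\pi(x)-\pi(x^0)-y|$ among the samples $x$ with $\|x-x^0\|_\infty\le\rho$.
\item Let $\widehat D$ be the $q\times q$ matrix with columns $t^{-s}(\widehat X_U(t^s\e_a)-x_U^0)$. Put $\widehat Y=\widehat D^{-1}(\widehat X_U-x^0_U)$.
\item Vote for the edge if $\widehat D$ is invertible and $\min_{|\mu|\le1}\|\widehat Y_1-\mu\widehat Y_2\|_*>t^{\alpha+\eta/2}$.
\end{enumerate}
The integrals and the minimum are evaluated on grids of mesh $t^{3s}$.

\section{Theoretical Results}
We first state the assumptions and their consequences, and then analyze the two kinds of data.

\subsection{Assumptions}
\begin{assumption}[Bounded interactions]\label{as:bound}
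For every player $i$, $(f_{ij})_j\in\mathcal C_i(B)$.
\end{assumption}
Let $A(\theta)=D_x\Phi(x(\theta),\theta)$ and $\Lambda(\theta)=(I-A(\theta))^{-1}$. The entry $\Lambda_{ak}$ is the equilibrium response of player $a$ to a shift in the marginal utility of player $k$. Put $\bar\Lambda=(I-\bar A)^{-1}$, where $\bar A_{ii}=\sum_j\|\partial_1f_{ij}\|_\infty$ and $\bar A_{ij}=\|\partial_2f_{ij}\|_\infty$ for players $j\ne i$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:bound}:
\begin{enumerate}
\item[(a)] $|\Lambda_{ak}|\le\bar\Lambda_{ak}$ and $\|\bar\Lambda\|_{\infty,\infty}\le B$. Also $\|x_i\|_\beta\le B^C$ for $i\in[n]$, and $\Lambda$ is $B^C$-Lipschitz in $\|\cdot\|_{\infty,\infty}$.
\item[(b)] $\|(\Lambda_{UU})^{-1}\|_{\infty,\infty}\le2$ for every $U\subseteq[n]$. In particular $|\Lambda_{kk}|\ge1/2$. Moreover $|\Lambda_{ak}|\le(1-1/B)|\Lambda_{kk}|$ for $a\ne k$.
\end{enumerate}
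\end{lemma}
(See Appendix~\ref{app:basic}.)

At a base point $\theta$, write $z_{ab}=(x_a(\theta),x_b(\theta))$, and let $L_{ab}$ be the $2\times q$ Jacobian of this pair. The symbol $\equiv$ means equality up to a polynomial in $y$ of degree less than $m$.

\begin{lemma}[Local expansion]\label{lem:expand}
Let $\varphi$ be a function of at most $q$ variables. Let $z$ be a map on a ball about $0$ of radius at most $1$, with $\|z\|_\beta\le M$ and $M\ge2$. Then
\begin{equation}\label{eq:comp}
\varphi(z(y))\equiv\nabla\varphi(z(0))\cdot z(y)+\varphi\big(z(0)+Dz(0)y\big)+O\big(M^C\|\varphi\|_\beta|y|^{\beta+1}\big).
\end{equation}
Under Assumption~\ref{as:bound}, for $i\in[n]$, $\theta\in\Omega$ and $|y|\le1$,
\begin{equation}\label{eq:expand}
x_i(\theta+y)\equiv\sum_{a,b}\Lambda_{ia}(\theta)f_{ab}(z_{ab}+L_{ab}y)+O\big(B^C|y|^{\beta+1}\big).
\end{equation}
\end{lemma}
(See Appendix~\ref{app:expand}.)

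Some genericity is needed, as the case of linear best responses shows. We use the real Fourier basis $\psi_w(z)=\cos(w\cdot z)+\sin(w\cdot z)$, $w\in\mathbb Z^2$.

\begin{assumption}[Smoothed game]\label{as:smooth}
The graph and periodic functions $f^0_{ij}\in C^\beta$ are arbitrary. On every edge $j\to i$, including those from shocks,
\[
f_{ij}=f_{ij}^0+\sigma\sum_{w\in\mathbb Z^2}(1+|w|^2)^{-s/2}\xi_{ijw}\psi_w ,
\]
where $\sigma\in(0,1]$ and the $\xi_{ijw}$ are independent standard Gaussians. The game is drawn once, before the samples.
\end{assumption}
The random series is the periodic Mat\'ern process. Its $C^\beta$ norm is finite with sub-Gaussian tails, by Kolmogorov's criterion and Fernique's theorem \cite{Bog}. So if $f^0$ satisfies Assumption~\ref{as:bound} with $B/2$ and $\sigma\le c/(Bd\sqrt{\log(n/\delta)})$, then $f$ satisfies it with probability at least $1-\delta$. The parameter $\sigma$ also takes the place of a minimum weight assumption.

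Given a confidence parameter $\delta\in(0,1/4]$ and an accuracy $\gamma\in(0,1]$, put
\[
K=B+d+\frac1\sigma+\frac1\gamma+\log\frac n\delta+10 .
\]
The accuracy matters only in Theorem~\ref{thm:lp}. The learner knows $s,q,B,K$. A claim holds \emph{with high probability} (w.h.p.) if the probability that Assumption~\ref{as:bound} holds and the claim fails is at most $10e^{-K}$. Each theorem uses at most ten such claims, and $100e^{-K}\le\delta$. All remaining lemmas are under Assumption~\ref{as:smooth}.

\begin{lemma}[Transversality]\label{lem:trans}
Fix $v\in(0,1)$. W.h.p., for every set $Q$ of at most $q$ nodes, the $|Q|\times q$ Jacobian $Dx_Q(\theta)$ has least singular value at least $K^{-C}v^{s|Q|}$ for all $\theta\in\Omega$ outside a set of volume at most $v$.
\end{lemma}
(See Appendix~\ref{app:trans}.)

\begin{lemma}[Embedding]\label{lem:embed}
Fix $r\in(0,1)$ and let $n\ge C(K+\log(1/r))$. W.h.p., all $\theta,\theta'\in\Omega$ with $|\theta-\theta'|\ge r$ satisfy $\|x(\theta)-x(\theta')\|_\infty>K^{-C}r^s$.
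\end{lemma}
(See Appendix~\ref{app:embed}.)

The last assumption is used only when the shocks are hidden.
\begin{assumption}[No dominant player]\label{as:dom}
Every column sum of $\bar\Lambda$ is at most $\sqrt n$.
\end{assumption}
It holds, for example, if the column sums of $\bar A$ are at most $1-1/B$ and $n\ge B^2$.

\subsection{Local Fourier Method}
\begin{theorem}[Learning from equilibria alone]\label{thm:main}
Let $q\ge3$. There is a constant $C_0=C_0(s,q)$ with the following property. Suppose that Assumption~\ref{as:smooth} holds, $n\ge K^{C_0}$, and $N=\lceil K^{C_0}\rceil$ equilibria are observed with hidden shocks. For suitable parameters depending only on $s,q,K$, the voting method runs in time $n^2K^{O(1)}$, and
\[
\Pr\big(\text{Assumptions \ref{as:bound} and \ref{as:dom} hold, and some $S_k$ is not recovered exactly}\big)\le\delta .
\]
\end{theorem}

By \eqref{eq:expand}, every action is locally a polynomial plus one term for each edge. The next two lemmas show that, in suitable coordinates, $\|\cdot\|_*$ sees the terms of one pair and ignores all others. Call a $q\times q$ matrix $T$ \emph{$M$-adapted} to $(k,l)$ at $\theta$ if $L_{kl}Ty=(y_1,y_2)$ for all $y$ and $\|T\|,\|T^{-1}\|\le M$. Write $f^\top(z_1,z_2)=f(z_2,z_1)$.

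\begin{lemma}[An edge is visible]\label{lem:rough}
Fix $t\le K^{-C}$. W.h.p., for every edge $l\to k$, every $z\in\real^2$ and all $\lambda,\lambda'\in\real$,
\[
\big\|(\lambda f_{kl}+\lambda'f_{lk}^\top)(z+\cdot)\big\|_*\ge c\,\sigma|\lambda|\,t^\alpha .
\]
\end{lemma}
(See Appendix~\ref{app:rough}.)

\begin{lemma}[Other pairs are invisible]\label{lem:other}
Fix $t\le K^{-C}$. W.h.p., for any two pairs of nodes $\{a,b\}\ne\{k,l\}$ there is a function $\Gamma^{kl}_{ab}\ge0$ with $\int_\Omega\Gamma^{kl}_{ab}\le1$ such that
\[
\|\varphi(z_{ab}+L_{ab}T\,\cdot)\|_*\le(KM)^C\,\|\varphi\|_\beta\,\Gamma^{kl}_{ab}(\theta)\,t^{\alpha+\eta}
\]
for all $\varphi\in C^\beta(\real^2)$, all $\theta\in\Omega$ and all $T$ that are $M$-adapted to $(k,l)$ at $\theta$.
\end{lemma}
(See Appendix~\ref{app:other}.)

The remainders in Lemma~\ref{lem:expand} are no larger, because
\begin{equation}\label{eq:rem}
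h^{\beta+1}\le R^st^{\beta+1}=t^{\beta+1/2}\le t^{\alpha+\eta}.
\end{equation}
No constant $C$ below depends on $t$. We take $t=K^{-C_*}$ and choose $C_*$ after those constants, and $C_0$ after $C_*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a game satisfying Assumptions~\ref{as:bound} and~\ref{as:dom} and the conclusions of Lemmas~\ref{lem:trans}--\ref{lem:other}. We use $v=1/(100B)$ in Lemma~\ref{lem:trans}, and the radius $r$ of Step 2 in Lemma~\ref{lem:embed}. Since the density is at least $1/B$, we may also assume that every point of $\Omega$ is within $t^{3s}$ of a sampled shock. Fix players $k\ne l$.

\emph{Step 1: most trials are good.} Write $x^0=x(\theta^0)$ and $W_a=\sum_{i\in U\cup\{k,l\}}\bar\Lambda_{ia}$. Call a trial \emph{good} if:
\begin{enumerate}
\item[(i)] $\theta^0$ is at distance at least $1/(200qB)$ from $\partial\Omega$;
\item[(ii)] $D(\pi\circ x)(\theta^0)$ and $Dx_U(\theta^0)$ have least singular values at least $K^{-C}$;
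\item[(iii)] $\sum_{a\in U}(\bar\Lambda_{ak}+\bar\Lambda_{al})\le400q/\sqrt n$;
\item[(iv)] $\sum_{\{a,b\}\ne\{k,l\}}W_a\|f_{ab}\|_\beta\Gamma^{kl}_{ab}(\theta^0)\le100(q+2)B^3$.
\end{enumerate}
The density is at most $B$, so (i) fails with probability at most $0.01$, and (ii) with probability at most $0.02$. By Markov's inequality, (iii) and (iv) each fail with probability at most $0.01$. Here we use Assumption~\ref{as:dom} and $\sum_{a,b}W_a\|f_{ab}\|_\beta\le(q+2)B^2$. The pairs $(\theta^0,U)$ are independent across trials. So with $CK$ trials, w.h.p.\ a majority are good for every $(k,l)$. It remains to show that a good trial votes correctly.

\emph{Step 2: the samples give a chart.} By (i), (ii), Lemma~\ref{lem:basic} and the inverse function theorem, $\pi\circ x$ is $K^C$-bi-Lipschitz on a ball in $\Omega$ about $\theta^0$ of a deterministic radius $r=K^{-C}$. For $|y|\le K^{-C}$ there is a unique $\theta(y)$ in this ball with $\pi(x(\theta(y)))=\pi(x^0)+y$, and $\|\theta(\cdot)\|_\beta\le K^C$. The matrix $T=D\theta(0)$ is $K^C$-adapted to $(k,l)$. Define
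\[
X(y)=x(\theta(y)),\qquad Y(y)=DX_U(0)^{-1}\big(X_U(y)-x_U^0\big).
\]
Let $\rho$ be the lower bound in Lemma~\ref{lem:embed}. Then every sample within $\rho$ of $x^0$ has its shock in the ball. For $|y|\le Ch$, some sampled shock is within $t^{3s}$ of $\theta(y)$, and its equilibrium is within $\rho$ of $x^0$. Hence $\|\widehat X(y)-X(y)\|_\infty\le K^Ct^{3s}$.

It follows that $\widehat D$, $\widehat Y$ and each computed coefficient $c_p$ have error at most $K^Ct^s$. The computed statistic therefore differs from $\min_{|\mu|\le1}\|Y_1-\mu Y_2\|_*$ by at most $K^CRt^s\le K^Ct^{\alpha+\eta}$.

\emph{Step 3: the statistic sees only the pair $\{k,l\}$.} For $|\mu|\le1$ define a row vector $\omega\in\real^n$ by
\[
\omega x=x_k-\mu x_l-(\e_1-\mu\e_2)^\top DX_U(0)^{-1}x_U ,
\]
and put $\lambda=\omega\Lambda(\theta^0)$. Then $\|\omega\|_1\le K^C$, $|\lambda_a|\le K^CW_a$, and
\[
\omega(X(y)-x^0)=(y_1-\mu y_2)-\big(Y_1(y)-\mu Y_2(y)\big).
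\]
Since $DY(0)=I$, the function $\theta\mapsto\omega x(\theta)$ has zero gradient at $\theta^0$. Apply \eqref{eq:comp} to this function and the map $\theta(\cdot)$, and then apply \eqref{eq:expand}. This gives
\[
-(Y_1-\mu Y_2)(y)\equiv\sum_{a,b}\lambda_af_{ab}(z_{ab}+L_{ab}Ty)+O(K^C|y|^{\beta+1}).
\]
By \eqref{eq:bessel}, \eqref{eq:rem}, Lemma~\ref{lem:other} and (iv),
\begin{equation}\label{eq:key}
\|Y_1-\mu Y_2\|_*=\big\|(\lambda_kf_{kl}+\lambda_lf_{lk}^\top)(z_{kl}+\cdot)\big\|_*+O(K^Ct^{\alpha+\eta}).
\end{equation}

\emph{Step 4: the constraint $|\mu|\le1$ orients the edge.} By (iii),
\[
\lambda_k=\Lambda_{kk}-\mu\Lambda_{lk}+O(K^C/\sqrt n),\qquad\lambda_l=\Lambda_{kl}-\mu\Lambda_{ll}+O(K^C/\sqrt n).
\]
Both errors are below $1/(4B)$ because $n\ge K^{C_0}$. By Lemma~\ref{lem:basic}(b), the differences $|\Lambda_{kk}|-|\Lambda_{lk}|$ and $|\Lambda_{ll}|-|\Lambda_{kl}|$ are at least $1/(2B)$.

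If $l\in S_k$, we use that $|\lambda_k|\ge1/(4B)$ for all $|\mu|\le1$. By \eqref{eq:key} and Lemma~\ref{lem:rough}, the statistic is at least $K^{-C}t^\alpha-K^Ct^{\alpha+\eta}$.

If $l\notin S_k$, then $f_{kl}=0$. The affine function $\mu\mapsto\lambda_l$ has opposite signs at $\pm1$, so it vanishes at some $|\mu|\le1$. By \eqref{eq:key}, the statistic is at most $K^Ct^{\alpha+\eta}$.

For large $C_*$, the threshold $t^{\alpha+\eta/2}$ separates the two cases. Computing all distances between samples takes time $nK^{O(1)}$, after which each trial takes time $K^{O(1)}$.
\end{proof}

\subsection{Recovering Best Responses}
Now let the shocks be recorded and the actions noisy. A tuple $g\in\mathcal C_i(2B)$ defines a candidate first-order condition $G=x_i-\sum_jg_j(x_i,x_j)$. We evaluate $G$ and its derivatives at $(x(\theta),\theta)$. Its \emph{residual} is $\sup_\Omega|G|$, and its \emph{slopes} are $b^g_{ij}(\theta)=-\partial_jG/\partial_iG$. For the true tuple, the slopes are the derivatives $b_{ij}(\theta)$ of the best response of player $i$. Put $\lambda^g=\nabla_xG\,\Lambda$, which equals $\e_i^\top$ for the true tuple.

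\begin{lemma}[Rigidity]\label{lem:rigid}
There is $\epsilon=K^{-O(1)}$ such that w.h.p.\ the following holds for all $i$ and all $g\in\mathcal C_i(2B)$ with residual at most $\epsilon$. If $l\to k$ is an edge, and no nonzero $g_j$ has $\{i,j\}=\{k,l\}$, then $\sup_\Omega|\lambda^g_k|\le K^{-4}$.
\end{lemma}
(See Appendix~\ref{app:rigid}.)

Divide $\Omega$ into small cubes and average the samples in each cube. For $Z\subseteq[n]\setminus\{i\}$, let $\mathrm{LP}(i,Z)$ ask for trigonometric polynomials $(g_j)_{j\in Z\cup\Theta}$ of degree $r$ that satisfy two conditions:
\begin{itemize}
\item $|G|\le\epsilon/2$ at every averaged sample;
\item the constraints \eqref{eq:class} hold with $3B/2$ in place of $B$, and with suprema replaced by maxima over a grid.
\end{itemize}
This is a linear program in the Fourier coefficients and auxiliary variables.

\begin{lemma}\label{lem:lp}
The number of cubes, the degree, the grid size and $N$ can be taken to be $K^{O(1)}$ so that the following holds for every fixed game satisfying Assumption~\ref{as:bound}, with probability at least $1-e^{-K}$. For all $i$ and $Z$, every feasible point of $\mathrm{LP}(i,Z)$ lies in $\mathcal C_i(2B)$ and has residual at most $\epsilon$. The program is feasible whenever $Z\supseteq S_i$.
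\end{lemma}
(See Appendix~\ref{app:lp}.)

Let $\widehat S_i$ be the set of $j$ for which $\mathrm{LP}(i,[n]\setminus\{i,j\})$ is infeasible. Let $\widehat b_{ij}$ be the slopes of any feasible point of $\mathrm{LP}(i,\widehat S_i)$.

\begin{theorem}\label{thm:lp}
Let $q\ge3$, let $n$ be arbitrary, and let the shocks be recorded. The method above uses $K^{O(1)}$ noisy samples and $(nK)^{O(1)}$ time, and has the following guarantees.
\begin{enumerate}
\item For every game satisfying Assumption~\ref{as:bound}, with probability at least $1-\delta$, $\widehat S_i\subseteq S_i$ for all $i$.
\item Under Assumption~\ref{as:smooth}, outside an event of probability $\delta$, Assumption~\ref{as:bound} implies that for all $i$,
\[
\widehat S_i=S_i\qquad\text{and}\qquad\sup_{\theta\in\Omega}\sum_{j\in[n]\setminus\{i\}}|\widehat b_{ij}(\theta)-b_{ij}(\theta)|\le\gamma .
\]
\end{enumerate}
\end{theorem}
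\begin{proof}
Claim 1 follows from Lemma~\ref{lem:lp}. For any $g\in\mathcal C_i(2B)$ we have $\|\nabla_xG-\e_i^\top\|_1\le1-1/(2B)$. Lemma~\ref{lem:basic}(b) then gives
\[
|\lambda_i^g|\ge\frac{|\Lambda_{ii}|}{2B}\ge\frac1{4B}>K^{-4}.
\]
If $j\in S_i$, Lemma~\ref{lem:rigid} for the edge $j\to i$ shows that no feasible $g$ has $g_j=0$. Hence $\widehat S_i=S_i$.

Now let $g$ be feasible for $\mathrm{LP}(i,S_i)$. Every player $k\ne i$ has an edge from a shock, and that pair does not contain $i$. So $|\lambda_k^g|\le K^{-4}$. The row vector $V=\nabla_xG-\lambda_i^g\e_i^\top(I-A)$ is supported on $U=S_i\cup\{i\}$ and satisfies
\[
V_U\Lambda_{UU}=(\lambda^g-\lambda_i^g\e_i^\top)_U .
\]
By Lemma~\ref{lem:basic}(b), $\|V\|_1\le2dK^{-4}$. Since $b_{ij}=A_{ij}/(1-A_{ii})$, we have $\sum_j|b_{ij}|\le1$ and $(b_{ij}-b^g_{ij})\,\partial_iG=V_j+b_{ij}V_i$. As $\partial_iG\ge1/(2B)$, the total error is at most $4BdK^{-4}\le\gamma$.
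\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $q\in\{1,2\}$. For every graph there is a base game $f^0$ with the following property. Each game with $\max_i\sum_j\|f_{ij}-f_{ij}^0\|_\beta\le c$ has the same equilibria on $\Omega$ as a game with no edges between players, and both satisfy Assumption~\ref{as:bound} with $B=C$. Consequently no method satisfies both claims of Theorem~\ref{thm:lp}, whatever the sample size.
\item[(b)] Let $q\ge3$, $d=1$, $B=2$ and $\sigma=c/\sqrt{\log n}$, with $n$ large, recorded shocks and standard Gaussian noise. For every method using $N\le c(\log n)^\beta$ samples, there is a smoothed game for which, with probability at least $1/3$, Assumption~\ref{as:bound} holds and the method returns a wrong graph.
\end{enumerate}
\end{theorem}
(See Appendix~\ref{app:lower}.) Thus three shocks is the exact threshold for Theorem~\ref{thm:lp}, and its exponent must grow with $s$.

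\subsection{Smooth Utilities and General Graphs}
The rates above use the polynomial decay of the perturbation. With recorded shocks, identification itself does not. It also needs no contraction, and the shocks need not act on every player directly.

\begin{theorem}\label{thm:smooth}
Allow arbitrary edges from shocks to players, and drop Assumption~\ref{as:bound}. Suppose that any three nodes are the endpoints of three vertex-disjoint directed paths starting at shocks, where paths may have length zero. Let $f^0$ be $C^\infty$. Replace the weights in Assumption~\ref{as:smooth} by any positive weights that decay faster than all powers of $|w|$.

Fix $\theta^0$. Almost surely, every solution $x^0$ of \eqref{eq:foc} at $\theta^0$ lies on a unique smooth local branch of solutions, with the following property. If a smooth $G=\sum_{j\ne i}G_j(x_i,x_j)$ vanishes along the branch, then $\nabla_xG$ is a multiple of $\nabla_x(x_i-\Phi_i)$ at $(x^0,\theta^0)$. If also $\partial_iG\ne0$ there, then $G$ has the true slopes at that point and depends on every $j\in S_i$.
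\end{theorem}
(See Appendix~\ref{app:smooth}.)

\section{Conclusion}
Three hidden common shocks are enough to learn the directed graph of a large smoothed game with nonparametric pairwise utilities. The method needs polylogarithmically many equilibria, runs in polynomial time and observes no payoffs. Our exponents are large and have not been optimized. The results cover scalar actions and a fixed number of shocks. Vector actions, and noisy actions together with hidden shocks, are not treated here.

\appendix
\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
(a) We have $|A|\le\bar A$ entrywise and $\|\bar A\|_{\infty,\infty}\le1-1/B$. The first two bounds follow from the Neumann series.

Implicit differentiation gives $Dx=\Lambda D_\theta\Phi$, so $\max_i\|x_i\|_{C^1}\le B^C$. Suppose that $\max_i\|x_i\|_{C^a}\le B^C$ for some real $a\in[1,\beta-1]$. By the chain rule and \eqref{eq:class}, $A$ and $D_\theta\Phi$ are bounded by $B^C$ in $C^a$, as functions of $\theta$ with values normed by $\|\cdot\|_{\infty,\infty}$. The identity $\partial\Lambda=\Lambda(\partial A)\Lambda$ gives the same bound for $\Lambda$. Hence $\max_i\|x_i\|_{C^{a+1}}\le B^C$. At most $s$ such steps prove (a).

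(b) Let $g\ne0$ be a vector supported on $U$, and put $w=\Lambda g$. For $a\notin U$ we have $|w_a|=|(Aw)_a|\le(1-1/B)\|w\|_\infty$. Thus $\|w\|_\infty=\|w_U\|_\infty$, and
\[
\|g\|_\infty=\|(I-A)w\|_\infty\le2\|\Lambda_{UU}g_U\|_\infty .
\]
The remaining claims are the case $g=\e_k$. \qed

\section{Proof of Lemma \ref{lem:expand}}\label{app:expand}
Let $P$ and $p$ be the Taylor polynomials of degree $s-2$ of $\varphi$ at $z(0)$ and of $z$ at $0$. Implied constants below are $M^C\|\varphi\|_\beta$. Since $|z(y)-p(y)|\le CM|y|^\beta$,
\[
P(z(y))=P(p(y))+\nabla\varphi(z(0))\cdot(z(y)-p(y))+O(|y|^{\beta+1}).
\]
The function $E=\varphi-P$ satisfies $|\nabla E(\zeta)|\le C\|\varphi\|_\beta|\zeta-z(0)|^{\beta-1}$. Also $|z(y)-z(0)-Dz(0)y|\le CM|y|^2$. Therefore
\[
E(z(y))=E(z(0)+Dz(0)y)+O(|y|^{\beta+1}).
\]
Adding the two identities gives \eqref{eq:comp}, since all polynomials involved have degree at most $(s-2)^2<m$.

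Apply \eqref{eq:comp} to each term of \eqref{eq:foc}. The shocks are affine in $y$, so for every player $a$,
\[
\big[(I-A(\theta))\,x(\theta+y)\big]_a\equiv\sum_bf_{ab}(z_{ab}+L_{ab}y)+O(B^C|y|^{\beta+1}).
\]
Multiplying by $\Lambda(\theta)$ gives \eqref{eq:expand}. \qed

\section{Proof of Lemma \ref{lem:trans}}\label{app:trans}
Let $H^s$ be the periodic Sobolev space with inner product $(2\pi)^{-2}\int\varphi\,(1-\nabla^2)^s\varphi'$. We use a standard decomposition. If $\varphi_1,\dots,\varphi_H$ are nonzero and orthogonal in $H^s$, then on any edge
\begin{equation}\label{eq:split}
f_{ij}=f'_{ij}+\sigma\sum_u\xi_u\frac{\varphi_u}{\|\varphi_u\|_{H^s}},
\end{equation}
where the $\xi_u$ are independent standard Gaussians, independent of $f'_{ij}$. This follows by projecting $(\xi_{ijw})_w$ onto the corresponding orthonormal vectors of $\ell^2$.

Put $H=\lceil CK\rceil$, $r=v/(4qH)$ and $\tau=v/(2eq)$. Fix $Q$ and let $U=Q\cap[n]$. The claim is trivial if $U$ is empty. Call $\theta^1,\dots,\theta^H\in\Omega$ \emph{separated} if any two differ by at least $r$ in every coordinate, and fix such a tuple.

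Choose a smooth $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)=0$ and $\phi'(0)=1$. For $a\in U$ and $j\in\Theta$, apply \eqref{eq:split} to $f_{aj}$ with the periodized functions
\[
\varphi_u(z_1,z_2)=r\,\phi\big((z_2-\theta_j^u)/r\big).
\]
They have disjoint supports, so they are orthogonal. They have a common norm, and $\varsigma:=\sigma/\|\varphi_u\|_{H^s}\ge c\sigma r^{s-1}$.

Condition on everything except the extracted Gaussians. The second inequality in \eqref{eq:class} does not depend on them, and we assume that it holds for all players. The bumps do not depend on the actions and vanish at every $\theta^u$. So $x(\theta^u)$ and $\Lambda(\theta^u)$ are fixed as well. From $Dx=\Lambda D_\theta\Phi$ we obtain the exact identity
\[
Dx_U(\theta^u)=\varsigma\,\Lambda_{UU}(\theta^u)\,(M_u+\Xi_u),
\]
where the $M_u$ are fixed and the $\Xi_u$ are independent standard Gaussian $|U|\times q$ matrices.

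Fix $|Q|$ columns that include those of the shocks in $Q$. Let $\mathcal D(\theta)$ be the corresponding minor of $Dx_Q(\theta)$. Up to sign, it is a $|U|\times|U|$ minor of $Dx_U$. In a shifted square Gaussian matrix, each row lies within $\tau$ of the span of the previous rows with probability at most $\tau$. Also $|\det\Lambda_{UU}|\ge2^{-q}$ by Lemma~\ref{lem:basic}(b), whose proof uses only the second inequality in \eqref{eq:class}. Since $\varsigma\tau\ge K^{-C}v^s$, the set
\[
\mathcal B=\{\theta\in\Omega:|\mathcal D(\theta)|<K^{-C}v^{s|Q|}\}
\]
contains all of $\theta^1,\dots,\theta^H$ with probability at most $(q\tau)^H$.

If $\vol\mathcal B\ge v$, choosing points one at a time shows that the separated tuples in $\mathcal B^H$ have measure at least $(v-2qrH)^H=(v/2)^H$. By Fubini's theorem and Markov's inequality,
\[
\Pr(\text{Assumption~\ref{as:bound} holds and }\vol\mathcal B\ge v)\le(2q\tau/v)^H=e^{-H}.
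\]
There are at most $e^{CK}$ sets $Q$, so a union bound applies when the constant in $H$ is large. Finally, $\|Dx_Q\|\le B^C$ turns the bound on the minor into a bound on the least singular value. \qed

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}
Fix $\theta,\theta'$ at distance at least $r/2$, and a shock $j$ with $|\theta_j-\theta_j'|\ge cr$. Choose a periodic function $\varphi(z_2)$ with $\varphi(\theta_j)=0$, $\varphi(\theta'_j)=1$ and $\|\varphi\|_{H^s}\le Cr^{-s}$. Extract it from $f_{aj}$ for every $a\in[n]$, as in \eqref{eq:split}. Condition on the rest, and assume the second inequality in \eqref{eq:class}.

Then $x(\theta)$ is fixed. The vector $x(\theta)-\Phi(x(\theta),\theta')$ has independent Gaussian coordinates with standard deviation $\varsigma\ge c\sigma r^s$. Its $\ell_\infty$ norm exceeds $\varsigma/4$ except with probability $e^{-n}$. Since $x(\theta')=\Phi(x(\theta'),\theta')$, this norm is at most $2\|x(\theta)-x(\theta')\|_\infty$.

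Take a union bound over the $(K/r)^C$ pairs in a grid of mesh $K^{-C}r^s$. The Lipschitz bound of Lemma~\ref{lem:basic}(a) extends the conclusion to all pairs at distance at least $r$. \qed

\section{Proof of Lemma \ref{lem:rough}}\label{app:rough}
By homogeneity, assume $\lambda^2+\lambda'^2=1$ if the reverse edge exists, and $(\lambda,\lambda')=(1,0)$ otherwise. The perturbation has covariance
\[
\sigma^2\sum_w(1+|w|^2)^{-s}e^{\mathrm iw\cdot(z-z')},
\]
which is invariant under translations and under exchange of the two coordinates. So for fixed $z,\lambda,\lambda'$, the function in the lemma is $\varphi_0+\varphi$, where $\varphi_0$ is deterministic and $\varphi$ is a copy of the perturbation.

\emph{The mean is large.} Let $\widehat\chi$ be the Fourier transform of the marginal of $\chi$ on $(y_1,y_2)$. Then
\[
\mathrm E|c_p(\varphi)|^2=\sigma^2\sum_w(1+|w|^2)^{-s}\,|e^{\mathrm iw_1t}-1|^{2m}\,|\widehat\chi(p-hw)|^2 .
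\]
Let $R/2\le p_1\le R$ and $|p_2|\le R$. At least $ch^{-2}$ frequencies satisfy $\|p-hw\|_\infty\le1/2$. For these, $w_1t\in[1/4,2]$, $|w|\le3/t$ and $|\widehat\chi(p-hw)|\ge\cos1$. Hence
\[
\mathrm E|c_p(\varphi)|^2\ge c\sigma^2t^{2s}h^{-2}=c\sigma^2t^{2\alpha}R^{-2}.
\]
By symmetry and Gaussianity, $\mathrm E|c_p(\varphi_0+\varphi)|\ge\mathrm E|c_p(\varphi)|\ge c\sigma t^\alpha/R$. There are at least $cR^2$ such $p$, so $\mathrm E\|\varphi_0+\varphi\|_*\ge c\sigma t^\alpha$.

\emph{The fluctuations are small.} For $g\in H^s$, inequality \eqref{eq:bessel} and $m\ge s$ give
\[
\|g\|_*\le Ch^{-1}\|\Delta g\|_{L^2([-\pi,\pi]^2)}\le Ch^{-1}t^s\|g\|_{H^s}=Ct^\alpha R^{-1}\|g\|_{H^s}.
\]
So $\|\varphi_0+\varphi\|_*$ is a $(C\sigma t^\alpha/R)$-Lipschitz function of the Gaussian coefficients. An $L$-Lipschitz function of independent standard Gaussians falls $a$ below its mean with probability at most $e^{-a^2/(2L^2)}$ \cite{Bog}. Thus $\|\varphi_0+\varphi\|_*\ge c\sigma t^\alpha$ except with probability $e^{-cR^2}$.

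\emph{The bound is uniform.} Under Assumption~\ref{as:bound}, the seminorm is $CB$-Lipschitz in $(z,\lambda,\lambda')$ by \eqref{eq:bessel}, and it is periodic in $z$. It therefore suffices to check $(K/t)^C$ parameter values on each of at most $e^{CK}$ edges. Since $R^2=t^{-1/s}$, the total failure probability is at most $e^{-K}$ when $t\le K^{-C}$. \qed

\section{Proof of Lemma \ref{lem:other}}\label{app:other}
Put $g(y)=\varphi(z_{ab}+L_{ab}Ty)$ and $H=\sup|\Delta g|$. Taylor's theorem gives $H\le(KM)^C\|\varphi\|_\beta t^\beta$. By \eqref{eq:bessel}, we always have $\|g\|_*\le CH$.

Choose $j\in\{k,l\}\setminus\{a,b\}$. Apply Lemma~\ref{lem:trans} to $Q=\{a,b,j\}$ with $v=t^{2\eta}$, and let $\mathcal B$ be the exceptional set. For $\theta\notin\mathcal B$ there is a vector $\nu^0$ with
\[
L_{ab}\nu^0=0,\qquad\nabla x_j(\theta)\cdot\nu^0=1,\qquad|\nu^0|\le K^Ct^{-6s\eta}.
\]
Then $g$ is constant along the unit vector $\nu=T^{-1}\nu^0/|T^{-1}\nu^0|$. Since $T$ is adapted, $\nu'=(\nu_1,\nu_2)$ equals $L_{kl}\nu^0/|T^{-1}\nu^0|$. Hence $|\nu'|\ge\kappa:=(KM)^{-C}t^{6s\eta}$.

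Integrate by parts four times along $\nu$. All derivatives fall on $\chi$, so $|c_p(g)|\le CH|p\cdot\nu'|^{-4}$. The indices $\|p\|_\infty\le R$ with $|p\cdot\nu'|>\sqrt R$ therefore contribute at most $CH$ to $\sum|c_p(g)|$. There are at most $CR^{3/2}/\kappa$ other indices. By the Cauchy--Schwarz inequality and \eqref{eq:bessel}, they contribute at most $CHR^{3/4}\kappa^{-1/2}$. Since $R^{-1/4}=t^{4s\eta}$,
\[
\|g\|_*\le CHR^{-1/4}\kappa^{-1/2}\le(KM)^CHt^{s\eta}\le(KM)^CHt^{2\eta}.
\]
As $\beta+2\eta=\alpha+\eta$, the lemma holds with $\Gamma^{kl}_{ab}=\frac12(1+t^{-2\eta}\mathbf 1_{\mathcal B})$. \qed

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
Take $t=K^{-C_*}$ and $\epsilon=t^s$. Suppose that $|\lambda_k^g|>K^{-4}$ somewhere in $\Omega$. By Lemma~\ref{lem:basic}(a), $\lambda^g_k$ is $K^C$-Lipschitz. So $|\lambda_k^g|\ge K^{-4}/2$ on a cube $\Omega'\subset\Omega$ of a deterministic volume $K^{-C}$, at distance at least $K^{-C}$ from $\partial\Omega$.

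The numbers $W_a=\sup_\Omega|\lambda^g_a|$ satisfy
\[
\sum_aW_a\le\|\bar\Lambda\|_{\infty,\infty}\sum_j\|\partial_jG\|_\infty\le K^C .
\]
Apply Lemma~\ref{lem:trans} with $v=\vol(\Omega')/4$, and then Markov's inequality. We obtain $\theta\in\Omega'$ at which $L_{kl}$ has least singular value at least $K^{-C}$ and
\[
\sum_{\{a,b\}\ne\{k,l\}}W_a\|f_{ab}\|_\beta\Gamma_{ab}^{kl}(\theta)+\sum_{j:\,g_j\ne0}\|g_j\|_\beta\Gamma^{kl}_{ij}(\theta)\le K^C .
\]
Let the first two columns of $T$ be the pseudoinverse of $L_{kl}$, and let the others be an orthonormal basis of its kernel. Then $T$ is $K^C$-adapted. Apply \eqref{eq:comp} to each $g_j$, and then \eqref{eq:expand}. The value of $G$ at the shock $\theta+Ty$ satisfies
\[
G\equiv\sum_{a,b}\lambda^g_a(\theta)f_{ab}(z_{ab}+L_{ab}Ty)-\sum_jg_j(z_{ij}+L_{ij}Ty)+O(K^C|y|^{\beta+1}).
\]
For $|y|\le Ch$ this shock lies in $\Omega$, so the left side has seminorm at most $C\epsilon$. Lemmas~\ref{lem:rough} and~\ref{lem:other}, together with \eqref{eq:rem}, now give
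\[
c\sigma K^{-4}t^\alpha\le Ct^s+K^Ct^{\alpha+\eta}.
\]
This is false for large $C_*$. The three events used do not depend on $g$, and the proofs above bound each failure probability by $e^{-K}$. \qed

\section{Proof of Lemma \ref{lem:lp}}\label{app:lp}
By Bernstein's inequality, derivatives of order $a$ of a trigonometric polynomial $g_j$ of degree $r$ are bounded by $r^a\|g_j\|_\infty$. So on a grid of mesh $(rB)^{-C}$, each norm in \eqref{eq:class} differs from its grid version by at most $\|g_j\|_\infty/(100B^2)$. For the H\"older quotients, treat pairs of points closer than the square root of the mesh by the derivative bound, and move other pairs to the grid. It follows that the grid constraints imply $g\in\mathcal C_i(2B)$. They hold for all trigonometric members of $\mathcal C_i(B)$ of degree $r$.

Let $\epsilon'=c\epsilon/B$, and use cubes of side about $\epsilon'/B^C$. By the Chernoff and sub-Gaussian tail bounds, $N=(K/\epsilon)^C$ samples ensure the following with probability at least $1-e^{-K}$. In every cube, the averaged sample is within $\epsilon'$ in $\ell_\infty$ of $(x(\theta),\theta)$ for all $\theta$ in the cube. Each $G$ is $CB$-Lipschitz in $\ell_\infty$, so every feasible point has residual at most $\epsilon$.

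Finally, let $g_j$ be the Fej\'er mean of $f_{ij}$ of degree $r$. Convolution with a probability density preserves \eqref{eq:class}, and $\sum_j\|g_j-f_{ij}\|_\infty\le CB/\sqrt r$. For $r=\lceil C(B/\epsilon)^2\rceil$ we get $|G|\le\epsilon/4$ at the averaged samples. This proves feasibility when $Z\supseteq S_i$. All these inequalities have slack, so the coefficients of the programs may be rounded to $O(\log(nK))$ bits. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
(a) Let $q=2$ and call the shocks $\theta_1,\theta_2$. Take $f^0_{i,n+1}(z)=\sin z_2$, and let all other base functions be zero. In a game at distance $c'$ from $f^0$,
\[
x_i(\theta)=\sin\theta_1+E_i(\theta),\qquad\|E_i\|_\beta\le Cc',
\]
by \eqref{eq:foc} and Lemma~\ref{lem:basic}(a). For small $c'$, we have $\partial x_i/\partial\theta_1\ge1/4$ on $[-\frac14,\frac54]^2$. Thus $(x_i,\theta_2)$ is a coordinate system on this square. Its image contains a fixed rectangle, and the image of $\Omega$ lies in a fixed compact subset of the interior of that rectangle.

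Express $E_i$ in these coordinates, multiply by a fixed cutoff, and extend periodically. This gives $\widetilde E_i$ with $\|\widetilde E_i\|_\beta\le Cc'$ and
\[
x_i=\sin\theta_1+\widetilde E_i(x_i,\theta_2)\quad\text{on }\Omega .
\]
These are the first-order conditions of a game with no edges between players, and it satisfies Assumption~\ref{as:bound}. For $q=1$, omit $\theta_2$ and add $\widetilde E_i(x_i)$ to the term of the single shock.

Now take a nonempty graph and a sufficiently small $\sigma$. The smoothed game is within $c'$ of $f^0$ with probability at least $1-\delta$. On such a game, a method satisfying claim 1 of Theorem~\ref{thm:lp} reports no edges with probability at least $1-\delta$. Since $(1-\delta)^2>\delta$, claim 2 fails.

(b) Take $f^0=0$ and a single edge $J\to1$ between players, with $J$ uniform on $\{2,\dots,n\}$. Draw all functions, including the one on this edge, independently of $J$. With probability at least $0.99$ they satisfy Assumption~\ref{as:bound}. Fix such functions.

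A bounded set of periodic $C^\beta$ functions of two variables has a sup-norm $\epsilon$-net of size $\exp(C\epsilon^{-2/\beta})$ \cite{KT}. With $\epsilon=C(\log n)^{-\beta/2}$, the tuples $(f_{ij})_{j\in\Theta}$, $i\ge2$, therefore fall into at most $\sqrt n$ classes of diameter $\epsilon$. Pair the players within each class, leaving at most $\sqrt n$ unpaired.

By contraction, paired players $i,i'$ satisfy $\sup|x_i-x_{i'}|\le C\epsilon$. Changing $J$ from $i$ to $i'$ changes only $x_1$, and by at most $C\epsilon$. The Kullback--Leibler divergence between the two laws of the data is thus at most $CN\epsilon^2$. For $N\le c(\log n)^\beta$, Pinsker's inequality bounds their total variation distance by $0.1$. The average error probability on each pair is then at least $0.45$. Averaging over $J$ and the functions gives at least $1/3$ for large $n$, and some fixed $J$ attains this bound. \qed

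\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Put $n'=n+q-1$ and $J=n'^2+2$. Translate $(x^0,\theta^0)$ to the origin. The \emph{jet} of the game is the vector of Taylor coefficients of orders $1,\dots,J$ of the edge functions at that point. If $I-A$ is invertible, the local branch exists, and its Taylor coefficients up to order $J$ are rational functions of the jet.

Call a jet \emph{regular} if $I-A$ is invertible, $\partial_2f_{ij}\ne0$ on every edge, and any three nodes have linearly independent gradients in $\theta$. For a given triple, put slope $1$ along its three paths and set all other first derivatives to zero. This gives independent gradients. Hence the nonregular jets lie in a proper algebraic set.

For players $k\ne i$, call a regular jet \emph{$(i,k)$-bad} if there is a polynomial $G=\sum_jG_j(x_i,x_j)$ of degree at most $J$ that is $O(|\theta|^{J+1})$ along the branch and has $\lambda_k:=(\nabla_xG\,\Lambda)_k\ne0$ at the origin. The bad jets form a projection of a semialgebraic set, so they are semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic set with empty interior is Lebesgue null \cite{BCR}. Steps 1 and 2 show that the interior is empty.

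\emph{Step 1: a power that cannot be matched.} Fix a regular jet, represented by polynomials. On the hypersurface $\Sigma=\{x_i(\theta)=0\}$, the differentials $\ell_j$ at $0$ of the $n'$ functions $x_j$, $j\ne i$, are pairwise independent. The path condition gives an edge $l\to k$ with $l\ne i$. Choose $\mu$ such that $\ell=\ell_k+\mu\ell_l$ is proportional to no $\ell_j$. For $a\ge n'$, the $a$-th powers of $n'+1$ pairwise independent linear forms are linearly independent. This follows by restricting to a generic plane and using a Vandermonde determinant.

We claim that there is $p\in\{2,\dots,J\}$ such that no sum $\sum_jh_j(x_j)$ of univariate polynomials equals $\ell^p+O(|\theta|^{p+1})$ on $\Sigma$. Otherwise, choose such a tuple $(h_j)$ for each of these $n'^2+1$ values of $p$. The coefficients of degree less than $n'$ form a space of dimension $n'^2$, so they all vanish in some nontrivial linear combination of the tuples. The sum for this combination has as leading form a nonzero multiple of a power of $\ell$. In particular the combined tuple is nonzero. Let $a\ge n'$ be the lowest degree appearing in it. The leading form is then also a nonzero combination of the $\ell_j^a$, which contradicts linear independence.

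\emph{Step 2: nearby jets are not bad.} Add $\tau(x_k+\mu x_l)^p$ to $f_{kl}$, with $\tau\ne0$. First derivatives at the origin are unchanged, and the branch becomes
\[
x^\tau(\theta)=x(\theta)+\tau\,(x_k(\theta)+\mu x_l(\theta))^p\,\Lambda(0)\e_k+O(|\theta|^{p+1}).
\]
If $G=O(|\theta|^{J+1})$ along $x^\tau$, then on $\Sigma$,
\[
\sum_jG_j(0,x_j(\theta))=-\tau\lambda_k\ell^p+O(|\theta|^{p+1}).
\]
Step 1 forces $\lambda_k=0$. So the perturbed jet is not $(i,k)$-bad, however small $\tau$ is. Consequently the set $\mathcal Z$ of jets that are nonregular, or bad for some $(i,k)$, is null.

\emph{Step 3: equilibria avoid $\mathcal Z$.} Return to the original coordinates. Write $\Phi=\Phi'+\zeta$, where $\zeta\in\real^n$ collects the random constant Fourier coefficients. The vector $\zeta$ has a density and is independent of the other coefficients, which determine the jets. At each fixed $(x,\theta^0)$ the jet is a nondegenerate Gaussian vector. By Fubini's theorem, the set of $x$ whose jet lies in $\mathcal Z$ is almost surely null. Its image under the smooth map $x\mapsto x-\Phi'(x,\theta^0)$ is null too, and so almost surely does not contain $\zeta$. Hence no solution of \eqref{eq:foc} at $\theta^0$ has its jet in $\mathcal Z$.

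Finally, let a smooth $G$ vanish along the branch. Applying the above to its Taylor polynomial gives $\lambda_k=0$ for all $k\ne i$. That is, $\nabla_xG=\lambda_i\e_i^\top(I-A)$. If $\partial_iG\ne0$, then $\lambda_i\ne0$, so the slopes agree. Regularity gives $\partial_jG\ne0$ for every $j\in S_i$. \qed

\end{document}
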